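# SOURCE RANK, ALLOCATION DIMENSION, AND THE PRICE OF AN UNKNOWN LOGGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In off-policy allocation under a shared linear model, the source-radius modulus $\omega(t)$ is the regret that can be guaranteed once the logged means are known to within $t$. We determine, up to universal constants, the worst-case number of records needed to come within $\xi$ of this value with confidence $1-\delta$. Let $r$ be the rank of the source covariance and $p$ the dimension spanned by differences of feasible assignments. An unknown logger requires $\Theta(t^{-2}(r+\log(1/\delta)))$ records, even for a choice between two assignments. A known logger replaces $r$ by $\min\{r,p\log(1/\xi)\}$ when $p\ge2$ and removes it when $p=1$. The logarithm in $\xi$ is necessary already at $p=2$. Logged context–action pairs without rewards can substitute for knowledge of the logger, and we determine how many are needed.

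## 1 INTRODUCTION

An allocation depends on the reward model only through the value differences between feasible assignments. Historical logs often measure far more than these differences. A routing log may identify thousands of coefficients, while the capacities of the next batch permit only a few exchanges. Under partial identification, the learner must use the many measured directions to bound the few relevant ones.

Anonymous (2026) describes this problem through a source-radius modulus $\omega$, whose value at zero is the identification floor. That paper's Minimax-Regret Allocation rule (MRA) reaches regret $\omega(t)+\xi$ from $O(t^{-2}r\log(4r/\delta)+\xi^{-1})$ records, where $r$ is the source rank. Its lower bounds have order $t^{-2}\log(1/\delta)$ and use at most $p+1$ incompatible models, where $p$ is the allocation dimension. The two sides meet only for bounded $r$. We ask *which dimension must be paid for when a source radius is converted into a sample size, that of the logs or that of the allocation?*

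The answer depends on whether the logger is known. The worst-case sample complexity is $t^{-2}$ times the following quantity, up to universal constants.

| | $p=1$ | $p\ge2$ |
|---|---|---|
| Known logger | $\log(1/\delta)$ | $\min\{r,\ p\log(1/\xi)\}+\log(1/\delta)$ |
| Unknown logger | $r+\log(1/\delta)$ | $r+\log(1/\delta)$ |

All our guarantees have coefficient one in front of $\omega(t)$. This matters because the floor can be positive, and a constant-factor guarantee then says nothing about targets near it.

With a known logger, our learner does not try to estimate the source means. It finds a point close to *some* model that values assignments almost as the true model does. *Any excess of the source rank over the allocation term is a cost of learning the logger, and it can be paid without rewards.* Our contributions are as follows.

- **Rank-free guarantees.** With a known logger, $8t^{-2}(p\log(1+4/\xi)+\log(1/\delta))$ records suffice on every instance. With an unknown logger, the same order of rewards suffices if enough reward-free records are available (Theorems 5 and 6).
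- **A sharp transition at two dimensions.** One linear statistic attains $\omega(t)$ exactly when $p=1$. For every $p\ge2$, the factor $p\log(1/\xi)$ is necessary until it reaches $r$ (Proposition 3 and Theorem 7).
- **The price of an unknown logger.** Every learner that is not told the logger, including MRA, needs $\Omega(r/t^2)$ records on a binary problem with noiseless rewards. Together with the other bounds, this gives the table (Theorems 8 and 9).

## 2 RELATED WORK

**Moduli and convex hypotheses.** A modulus of continuity determines the difficulty of estimating one linear functional over a convex class, with no dimension factor (Donoho, 1994; Juditsky & Nemirovski, 2009). Related results cover binary Gaussian minimax-regret decisions (Yata, 2021) and kernel off-policy evaluation without overlap (Mou et al., 2023). Our argument for $p=1$ adapts this duality. Several convex hypotheses are usually handled by pairwise tests (Le Cam, 1973; Birgé, 1983; Goldenshluger et al., 2015). Pairwise compatibility is insufficient here, since Anonymous (2026) exhibits three pairwise compatible models with no common good marginal.

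**General complexity measures.** The closest upper bound is that of Chen & Rakhlin (2025), who extend exploration by optimization (Lattimore & Szepesvári, 2020) by placing weights on sets of models. Their general PAC bound pays the logarithm of the number of sets, and is stated under a growth condition and up to multiplicative factors in the risk. Our Lemma 4 is a closed-form argument of this type, and we do not claim the method as new. Finding one point that satisfies many distance constraints is also the idea behind improper hypothesis selection (Bousquet et al., 2019; 2021). The decision-entropy modulus characterizes offline bandits up to a rescaling of the accuracy and iterated logarithms (DEM, 2026). Foster et al. (2023) show that hidden-reward problems with the same decision-estimation coefficient can have different risks. We keep the target additive and find the exact order of the worst-case gap for linear allocation models.

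**Unknown loggers.** Robins & Ritov (1997) show that known propensities can remove a curse of dimensionality. For average treatment effects with $D$ strata and unknown propensities, Zeng et al. (2024) bound the squared error between $D^2/(n\log n)^2+1/n$ and $D^2/n^2+1/n$. Our lower bound concerns a different class, indexed by rank and source radius. It uses polynomial secret sharing (Shamir, 1979) in place of moment matching and loses no logarithm.

## 3 PROBLEM FORMULATION

We use the model of Anonymous (2026), with rewards scaled to $[0,1]$. The symbols $c,C,\asymp$ refer to universal constants. As in that paper, selections and suprema are taken to be measurable.

**Offline data and reward model.** Each available context–action pair $S$ has a known feature $\phi(S)\in\mathbb R^d$. The features are bounded and span $\mathbb R^d$. Put $\mu_\theta(S):=\phi(S)^\top\theta$, and let
$$\Theta:=\{\theta:0\le\mu_\theta(S)\le1\text{ for all }S\}.$$
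This set is compact and convex.

**Assumption 1** (Offline sampling). *The records $(S_s,Y_s)_{s\le n}$ are iid, with $S_s\sim\lambda$, $Y_s\in[0,1]$, and $\mathbb E[Y_s\mid S_s]=\mu_\theta(S_s)$ for some $\theta\in\Theta$.*

We call the joint context–action law $\lambda$ the logger. Write $\|\theta\|_\lambda^2:=\mathbb E_\lambda\mu_\theta^2$ and $r_\lambda:=\operatorname{rank}\mathbb E_\lambda[\phi\phi^\top]$.

**Capacity-constrained allocations.** A batch $I$ in a known domain $\mathcal I$ consists of contexts $X_1,\dots,X_m$ and action capacities. The nonempty set $\mathcal Z(I)$ contains the assignments of one available action to each unit that respect the capacities. Its convex hull $\mathcal P(I)$ is the set of feasible marginals. Define
$$\Phi(I,Q):=\frac1m\sum_{i,a}Q_{ia}\phi(X_i,a),\qquad \Delta_\theta(I,Q):=\max_{z\in\mathcal Z(I)}[\Phi(I,z)-\Phi(I,Q)]^\top\theta .$$
A policy $\pi$ selects a marginal for every batch, and its regret is $R_\theta(\pi):=\sup_I\Delta_\theta(I,\pi(I))$. The comparison space is
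$$L:=\operatorname{span}\{\Phi(I,z)-\Phi(I,z'):I\in\mathcal I,\ z,z'\in\mathcal Z(I)\}.$$
Throughout, $\dim L\le p$. For a single batch, $\dim L$ is the quantity $p_I$ of Anonymous (2026).

**Source-radius modulus.** For nonempty compact $\mathcal H\subseteq\Theta$, let
$$v_I(\mathcal H):=\min_{Q\in\mathcal P(I)}\max_{\nu\in\mathcal H}\Delta_\nu(I,Q),$$
and let $\pi_{\mathcal H}$ select a minimizer for every batch. With $\mathcal N_\lambda(\theta,t):=\{\nu\in\Theta:\|\nu-\theta\|_\lambda\le t\}$, the modulus is
$$\omega_\lambda(t):=\sup_{\theta\in\Theta,\ I\in\mathcal I}v_I(\mathcal N_\lambda(\theta,t)).$$

**Learner information and objective.** Let $N^*(\epsilon,\delta;\mathcal E)$ be the least $n$ at which the minimax probability of $R_\theta>\epsilon$ over an environment class $\mathcal E$ is at most $\delta$. Learners may randomize. The class $\mathcal E_\lambda$ contains all parameters and reward laws under the logger $\lambda$. Call $\lambda$ *admissible* if
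$$r_\lambda\le r,\qquad \omega_\lambda(t)\le\epsilon-\xi,$$
and let $\Lambda$ be the set of admissible loggers. We study
$$N_{\rm known}:=\sup\ \sup_{\lambda\in\Lambda}N^*(\epsilon,\delta;\mathcal E_\lambda),\qquad N_{\rm unknown}:=\sup\ N^*\Big(\epsilon,\delta;\bigcup_{\lambda\in\Lambda}\mathcal E_\lambda\Big).$$
The outer suprema range over $\epsilon$ and over all instances with $\dim L\le p$ and $\Lambda\neq\varnothing$. Both quantities are functions of $(r,p,t,\xi,\delta)$ alone. A learner may use these numbers, $\epsilon$, and the description of the instance.

## 4 ALLOCATION GEOMETRY

Two models can be far apart on the source and still give almost the same regret to every marginal. We group such models into convex cells.

**Proposition 2** (Regret cells). *For every $\xi>0$, the set $\Theta$ is a union of $J\le(1+4/\xi)^p$ nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_J$ such that*
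$$|\Delta_\theta(I,Q)-\Delta_\nu(I,Q)|\le\xi$$
*for all $I$ and $Q$ whenever $\theta$ and $\nu$ lie in a common cell.*

It is therefore enough to find a center $\widehat\theta$ whose source neighborhood meets the true cell. The neighborhood need not contain the true parameter. In one dimension, a single statistic can replace the cells.

**Proposition 3** (One statistic for one comparison). *Let $\dim L\le1$, and fix $\lambda$ and $t>0$. There is a function $h$ with $\mathbb E_\lambda h^2\le1$ such that, if $T(\nu):=\mathbb E_\lambda[h\mu_\nu]$ varies by at most $2t$ on a nonempty compact $\mathcal H\subseteq\Theta$, then*
$$\sup_Iv_I(\mathcal H)\le\omega_\lambda(t).$$

The reason is that incompatible pairs of value differences form a convex subset of the plane. Proofs are in Appendices A.1 and A.2.

## 5 LEARNING A CENTER

The learner converts each reward into a bit $W\sim\operatorname{Ber}(1/4+Y/2)$. Under the model $\nu$, the bit has conditional probabilities
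$$q_\nu(S,1):=\tfrac14+\tfrac12\mu_\nu(S),\qquad q_\nu(S,0):=1-q_\nu(S,1).$$
The Hellinger affinity of two models is
$$A_\lambda(\nu,\nu'):=\mathbb E_\lambda\sum_{b\in\{0,1\}}\sqrt{q_\nu(S,b)\,q_{\nu'}(S,b)}.$$

The learner maintains weights on the cells. Before reading a record, it chooses one representative per cell so that the representatives are jointly as hard to distinguish as possible. It then applies a square-root likelihood update.

**Algorithm 1** (Center learning)

*Require:* cells $\mathcal C_1,\dots,\mathcal C_J$, records $(S_s,Y_s)_{s\le n}$, and the law $\lambda_s$ of $S_s$ given the past. For a known logger, $\lambda_s=\lambda$.

1. Set $w_k\leftarrow1/J$ for all $k$.
2. For $s=1,\dots,n$:
   - Choose $(\nu_{k,s})_k\in\prod_k\mathcal C_k$ maximizing $\sum_{k,l}w_kw_lA_{\lambda_s}(\nu_k,\nu_l)$.
   - Set $\widehat\theta_s\leftarrow\sum_kw_k\nu_{k,s}$.
   - Draw $W_s$, multiply each $w_k$ by $\sqrt{q_{\nu_{k,s}}(S_s,W_s)}$, and normalize.
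3. Return $\widehat\theta:=n^{-1}\sum_s\widehat\theta_s$.

**Lemma 4** (Distance to the true cell). *Let the records and bits be adapted to a filtration $(\mathcal F_s)$. Suppose that $S_s$ has conditional law $\lambda_s$ given $\mathcal F_{s-1}$ and that $\mathbb E[Y_s\mid\mathcal F_{s-1},S_s]=\mu_\theta(S_s)$. If $\theta\in\mathcal C_j$, then with probability at least $1-\delta$,*
$$\sum_{s=1}^n\|\widehat\theta_s-\nu_{j,s}\|_{\lambda_s}^2\le8\log(J/\delta).$$

The proof is in Appendix A.3. Each round is a concave maximization, but $J$ can be exponential in $p$. Our claims concern sample size only.

## 6 STATISTICAL GUARANTEES

**Known logger.** The representatives of the true cell change from round to round. By convexity their average remains in that cell, which gives the first bound below.

**Theorem 5** (Rank-free worst-batch control). *Fix any instance, any known $\lambda$, any $t,\xi>0$, and $0<\delta\le1/2$.*

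*(a) If $n\ge8t^{-2}\big(p\log(1+4/\xi)+\log(1/\delta)\big)$, then $\pi_{\mathcal N_\lambda(\widehat\theta,t)}$ has regret at most $\omega_\lambda(t)+\xi$ with probability at least $1-\delta$.*

*(b) If $p=1$ and $n\ge14t^{-2}\log(2/\delta)$, then some learner has regret at most $\omega_\lambda(t)$ with probability at least $1-\delta$.*

For a finite batch domain, part (a) can instead be applied to each batch separately. This replaces $p$ by $\max_Ip_I$ and $\delta$ by $\delta/|\mathcal I|$.

**Unknown logger.** Reward-free records consist of a context and an action only. They can supply all that the learner needs to know about $\lambda$.

**Theorem 6** (Learning the logger). *Suppose the learner is not given $\lambda$, and let $0<\delta\le1/2$.*

*(a) If $n\ge Ct^{-2}(r_\lambda+\log(1/\delta))$, it can achieve regret at most $\omega_\lambda(t)$ with probability at least $1-\delta$.*

*(b) Suppose it also receives $n_0$ independent reward-free draws from $\lambda$, with $n+n_0\ge Ct^{-2}(r_\lambda+\log(1/\delta))$. Then it can achieve both regret guarantees of Theorem 5, with the required $n$ multiplied by a universal constant.*

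Part (a) is a standard least-squares argument, and it removes the $\log r$ factor and the product of $r$ with $\log(1/\delta)$ from the bound for MRA. Proofs are in Appendices A.4–A.6.

## 7 SHARPNESS AND INFORMATION SEPARATIONS

Two constructions show that the dimension terms above cannot be improved. In this section and Appendix B, $r\ge2$ and $p\ge1$ are integers, $0<t\le1/100$, $0<\xi\le2^{-20}$, and $0<\delta\le1/16$. Put
$$G:=\begin{cases}0,&p=1,\\ \min\{r,\ p\log(1/\xi)\},&p\ge2.\end{cases}$$

### 7.1 A LOGARITHM CREATED BY A SECOND COMPARISON

Let each unit choose among equally spaced directions on a circle, and let each extreme model favor one direction per unit. Uniform mixing has regret at most $1/2$. To do slightly better at an extreme model, the learner must lean toward its favored directions.

Averaging distinct extreme models lowers the optimal value, because the circle is curved. Substantial averages therefore already have regret below the target. The modulus at this target sees only the nearly extreme models, which are well separated on the source. The learner must still search among exponentially many of them.

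**Theorem 7** (Allocation dimension and slack). *If $G$ exceeds a universal constant, there is an instance with $\dim L\le p$ and an admissible logger at $\epsilon=1/2-2\xi$ such that*
$$N^*(\epsilon,\delta;\mathcal E_\lambda)\ge c\,G/t^2.$$
*The instance has one batch, with at most $p/2$ units and $2\lceil\xi^{-1/4}\rceil$ actions.*

Thus, already for $p=2$, no function of $p$, $t$, and $\delta$ bounds the number of records needed to attain $\omega_\lambda(t)$. Theorem 5(b) has no analogue in any higher dimension.

### 7.2 A LOGGER THAT HIDES ITS OWN SUPPORT

In the second construction, some logged rewards indicate the better action and the others indicate the worse one. The full support of the logger determines which are which. A fixed fraction of that support gives no information about it.

**Theorem 8** (Source rank). *For $r\ge129$, there is an instance whose only batch has one unit and two available actions, with the following property at $\epsilon=1/3$. Every learner that is not given the logger and uses $n\le cr/t^2$ records fails with probability greater than $1/3$ under some admissible logger. This holds even with a known context law, deterministic logging policies, and noiseless rewards.*

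Each of these loggers, if known, needs only $O(t^{-2}\log(1/\delta))$ records by Theorem 5(b). At constant confidence, MRA can therefore be a factor of order $r$ away from the sample complexity for a fixed source law. No other rule that lacks the logger avoids this loss.

### 7.3 MATCHING RATES

**Theorem 9** (Worst-case sample complexity).
$$N_{\rm known}\asymp\frac{G+\log(1/\delta)}{t^2},\qquad N_{\rm unknown}\asymp\frac{r+\log(1/\delta)}{t^2}.$$
*With an unknown admissible logger, $n$ full records and $n_0$ reward-free records suffice on every instance if $n\ge CN_{\rm known}$ and $n+n_0\ge CN_{\rm unknown}$. They are insufficient on some instance if $n<N_{\rm known}$ or $n+n_0<N_{\rm unknown}$.*

## 8 CONCLUSION

The source rank and the allocation dimension govern different resources. In the worst case, the rank sets the total number of logged decisions needed to approach the modulus. The allocation dimension and the slack set how many of those decisions need a recorded reward.

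Our upper bounds hold on every instance, while the matching lower bounds are worst-case and use a large ambient dimension $d$. We leave open whether Theorem 5(a) can be attained with polynomially many calls to a minimax-regret oracle. We also leave open the sharp dependence on the number of feasible assignments when its logarithm is much smaller than $p$.

# APPENDIX

## A MISSING PROOFS

We use two standard facts. The unit ball of a $k$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^k$. By Bernstein's inequality (Boucheron et al., 2013), an average of $n$ iid centered variables, each bounded in absolute value by $b$ and of variance at most $v$, exceeds $x$ in absolute value with probability at most
$$2\exp\left(-\frac{nx^2}{2v+2bx/3}\right).\tag{1}$$

### A.1 Proof of Proposition 2

Define
$$|\theta|_L:=\sup_I\max_{z,z'\in\mathcal Z(I)}[\Phi(I,z)-\Phi(I,z')]^\top\theta .$$
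This is a seminorm with kernel $L^\perp$, so it is a norm on a quotient of dimension at most $p$. Values lie in $[0,1]$, so $\Theta$ lies in its unit ball. Cover that ball by at most $(1+4/\xi)^p$ closed balls of radius $\xi/2$, and keep their nonempty intersections with $\Theta$. These sets are compact and convex, with diameter at most $\xi$. Since $Q$ is a mixture of assignments, $|\Delta_\theta(I,Q)-\Delta_\nu(I,Q)|\le|\theta-\nu|_L$. □

### A.2 Proof of Proposition 3

If $L=\{0\}$, all regrets vanish. Otherwise the aggregate features of batch $I$ form a segment with endpoint difference $\kappa_Ie$, where $e$ spans $L$ and $\kappa_I\ge0$. Scale $e$ so that $\sup_I\kappa_I=1$, and put $U(\theta):=e^\top\theta$. Weight $x\in[0,1]$ on the upper endpoint has regret
$$\kappa_I\max\{(1-x)U(\theta),\ -xU(\theta)\}.$$
For compact $\mathcal H$, let $a:=\max_{\mathcal H}U$ and $b:=-\min_{\mathcal H}U$. Minimizing over $x$ gives
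$$\sup_Iv_I(\mathcal H)=\begin{cases}ab/(a+b),&a,b>0,\\0,&\text{otherwise}.\end{cases}\tag{2}$$

*Separation in the plane.* The set
$$O:=\{(a,b)\in(0,\infty)^2:ab/(a+b)>\omega_\lambda(t)\}$$
is nonempty and open. It is convex because $ab/(a+b)$ is concave. Two models within source distance $2t$ lie in the radius-$t$ neighborhood of their midpoint. By (2), $O$ is therefore disjoint from the convex set
$$D:=\{(U(\nu),-U(\nu')):\nu,\nu'\in\Theta,\ \|\nu-\nu'\|_\lambda\le2t\}.$$
Hence there are a linear form $\ell$ and a number $\gamma$ with $\ell\le\gamma$ on $D$ and $\ell>\gamma$ on $O$. Write $F(\nu,\nu'):=\ell(U(\nu),-U(\nu'))$.

*Separation in the source space.* Let $V$ be the span of the functions $\mu_\nu$ in $L_2(\lambda)$. In $V\times\mathbb R$, the convex set $\{(\mu_{\nu-\nu'},F(\nu,\nu')):\nu,\nu'\in\Theta\}$ is disjoint from the open convex set $\{(f,y):\|f\|<2t,\ y>\gamma\}$. Separating them gives $(g,\alpha)\ne0$ with $\alpha\ge0$ and
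$$\alpha F(\nu,\nu')-\mathbb E_\lambda[g\mu_{\nu-\nu'}]\le\alpha\gamma-2t\|g\|\qquad(\nu,\nu'\in\Theta).\tag{3}$$
If $\alpha=0$, taking $\nu=\nu'$ forces $g=0$. Thus $\alpha>0$.

Let $h:=g/\|g\|$, or $h:=0$ if $g=0$. If $T$ varies by at most $2t$ on $\mathcal H$, then (3) gives $F\le\gamma$ on $\mathcal H\times\mathcal H$. The pair $(a,b)$ associated with $\mathcal H$ is then outside $O$, and (2) proves the claim. □

### A.3 Proof of Lemma 4

Bernoulli laws with parameters $\sin^2\alpha$ and $\sin^2\beta$, where $\alpha,\beta\in[0,\pi/2]$, have affinity $\cos(\alpha-\beta)$. Their squared parameter difference is at most $\sin^2(\alpha-\beta)\le2(1-\cos(\alpha-\beta))$. Integrating gives
$$A_\lambda(\nu,\nu')\le1-\tfrac18\|\nu-\nu'\|_\lambda^2 .\tag{4}$$

Fix round $s$. Let $w$ and $w^+$ be the weights before and after the update, and write $q_k:=q_{\nu_{k,s}}$. Integrals below are over $\lambda_s$ and the two values of the bit. All weights are positive, and all $q_k$ lie in $[1/4,3/4]$.

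The segment from $\nu_{j,s}$ to $\theta$ lies in $\mathcal C_j$. The derivative of the objective along this segment is nonpositive at the maximizer, so
$$w_j\sum_{k\ne j}w_k\int\sqrt{q_k/q_j}\,(q_\theta-q_j)\le0 .$$
The term $k=j$ is zero and may be included. Given $\mathcal F_{s-1}$, the pair $(S_s,W_s)$ has density $q_\theta$. Therefore
$$\mathbb E\left[\frac{w_j}{w_j^+}\,\middle|\,\mathcal F_{s-1}\right]=\sum_kw_k\int q_\theta\sqrt{q_k/q_j}\le\sum_kw_kA_{\lambda_s}(\nu_{k,s},\nu_{j,s}).$$
By (4) and Jensen's inequality, the right side is at most $1-d_s/8\le e^{-d_s/8}$, where
$$d_s:=\|\widehat\theta_s-\nu_{j,s}\|_{\lambda_s}^2$$
is $\mathcal F_{s-1}$-measurable.

Let $w_{j,s}$ be the weight of cell $j$ after $s$ updates. We have shown that $w_{j,s}^{-1}\exp(\sum_{i\le s}d_i/8)$ is a supermartingale with initial value $J$. Since $w_{j,n}\le1$, we obtain $\mathbb E\exp(\sum_{s\le n}d_s/8)\le J$. Markov's inequality finishes the proof. □

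### A.4 Proof of Theorem 5

(a) Fix a cell $\mathcal C_j$ containing $\theta$, and put $\bar\nu:=n^{-1}\sum_s\nu_{j,s}\in\mathcal C_j$. On the event of Lemma 4, convexity gives
$$\|\widehat\theta-\bar\nu\|_\lambda^2\le8n^{-1}\log(J/\delta)\le t^2.$$
Also $\widehat\theta\in\Theta$. The returned policy thus has regret at most $\omega_\lambda(t)$ at $\bar\nu$ on every batch. By Proposition 2, its regret at $\theta$ is at most $\omega_\lambda(t)+\xi$.

(b) Take $h$ from Proposition 3 and put
$$\tilde h:=h\,\mathbf 1\{|h|\le2/t\},\qquad \widehat T:=\frac1n\sum_s\tilde h(S_s)Y_s .$$
The bias of $\widehat T$ for $T(\theta)$ is at most $\mathbb E_\lambda[|h|\mathbf 1\{|h|>2/t\}]\le t/2$. Applying (1) with $b=4/t$, $v=1$, and $x=t/2$ gives
$$\mathbb P\{|\widehat T-T(\theta)|>t\}\le2e^{-3nt^2/40}\le\delta .$$
Return $\pi_{\mathcal H}$ for $\mathcal H:=\{\nu\in\Theta:|T(\nu)-\widehat T|\le t\}$, or any policy if $\mathcal H$ is empty. When $\theta\in\mathcal H$, Proposition 3 bounds the regret by $\omega_\lambda(t)$. □

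### A.5 Relative source norm

The following is Lemma 11 of Anonymous (2026). We include a direct proof.

**Lemma 10.** *Let $\widehat\lambda$ be the empirical law of $n\ge Ct^{-2}(r_\lambda+\log(1/\delta))$ draws from $\lambda$, where $\delta\le1/2$. With probability at least $1-\delta/2$,*
$$\|f\|_\lambda\le\max\{t,\ \sqrt2\,\|f\|_{\widehat\lambda}\}\qquad\text{for all }f\in\Theta-\Theta.\tag{5}$$

*Proof.* Almost surely, the sampled features are orthogonal to the kernel of the source covariance. We work modulo that kernel, in dimension $r_\lambda$. The set $D:=\{f\in\Theta-\Theta:\|f\|_\lambda\le t\}$ is compact, convex, and symmetric. It is thus the unit ball of a norm on its span, and it has a $1/4$-net of size at most $9^{r_\lambda}$ in that norm.

Put $b(f,g):=(\mathbb E_\lambda-\mathbb E_{\widehat\lambda})[\mu_f\mu_g]$. For $f,g\in D$, we have $|\mu_f\mu_g|\le1$ and $\mathbb E_\lambda(\mu_f\mu_g)^2\le t^2$. By (1), $|b|\le t^2/4$ on all pairs of net points, except with probability $2\cdot81^{r_\lambda}e^{-nt^2/38}\le\delta/2$. On this event, bilinearity shows that $\beta:=\sup_{D\times D}|b|$ satisfies $\beta\le t^2/4+\beta/2$. Hence $\beta\le t^2/2$.

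If $f\in\Theta-\Theta$ and $\|f\|_\lambda>t$, then $tf/\|f\|_\lambda\in D$. It follows that $\|f\|_{\widehat\lambda}^2\ge\|f\|_\lambda^2/2$. □

### A.6 Proof of Theorem 6

(a) Let $\widehat\theta$ minimize squared error over $\Theta$, and let $\widehat\lambda$ be the empirical design. Let $\eta$ be the noise vector and $\Pi$ the projection onto the column space of the design matrix, which has dimension at most $r_\lambda$. Projection onto a convex set is nonexpansive, so $n\|\widehat\theta-\theta\|_{\widehat\lambda}^2\le\|\Pi\eta\|_2^2$.

Given the design, Hoeffding's inequality yields $\mathbb P\{a^\top\eta>x\}\le e^{-2x^2}$ for $\|a\|_2\le1$. A $1/2$-net then gives
$$\|\Pi\eta\|_2^2\le2\big(r_\lambda\log5+\log(2/\delta)\big)$$
with probability at least $1-\delta/2$. For large $C$, this places $\theta$ in
$$\mathcal H:=\{\nu\in\Theta:\|\nu-\widehat\theta\|_{\widehat\lambda}\le t/\sqrt2\}.\tag{6}$$
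By (5), $\mathcal H\subseteq\mathcal N_\lambda(\widehat\theta,t)$. Thus $\pi_{\mathcal H}$ has regret at most $\omega_\lambda(t)$.

(b) If $n\ge n_0$, use part (a), after doubling $C$. Otherwise let $\widehat\lambda$ be the empirical law of the reward-free pairs. Then (5) holds with probability at least $1-\delta/2$.

Call the unordered multiset of all $n+n_0$ pairs the pool. Let $\mathcal F_s$ be generated by the pool and the first $s$ full records and bits. By exchangeability, the conditional law $\lambda_s$ of $S_s$ is uniform on the pool with $S_1,\dots,S_{s-1}$ removed. The learner can compute this law, and the conditional mean of $Y_s$ remains $\mu_\theta(S_s)$. The remaining pool contains all reward-free pairs and has size at most $2n_0$, so
$$\|f\|_{\widehat\lambda}^2\le2\|f\|_{\lambda_s}^2\qquad\text{for all }f\text{ and }s.\tag{7}$$

For the guarantee of Theorem 5(a), run Algorithm 1 with these laws and define $\bar\nu$ as in Appendix A.4. Lemma 4 and (7) give, with probability at least $1-\delta/2$,
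$$\|\widehat\theta-\bar\nu\|_{\widehat\lambda}^2\le16n^{-1}\log(2J/\delta)\le t^2/2 .$$
The set (6) around this center therefore contains $\bar\nu$. By (5), it lies in $\mathcal N_\lambda(\widehat\theta,t)$. Proposition 2 bounds the regret of $\pi_{\mathcal H}$ by $\omega_\lambda(t)+\xi$.

For the guarantee of Theorem 5(b), inequalities (5) and (7) imply $\omega_{\lambda_1}(t/2)\le\omega_\lambda(t)$. Apply the rule of Appendix A.4(b) with logger $\lambda_1$, radius $t/2$, and failure probability $\delta/2$. It remains to justify (1), because the sample is drawn from the pool without replacement.

Condition on the pool, and let $M_i(u):=\mathbb E[e^{u\tilde h(S)Y}\mid S=\text{pool element }i]$. The moment generating function of $n\widehat T$ is the average of $\prod_{i\in B}M_i(u)$ over all $n$-subsets $B$ of the pool. By Maclaurin's inequality, this is at most the $n$th power of the average of the $M_i(u)$. That is the moment generating function under iid sampling from $\lambda_1$. The Chernoff bound (1) therefore still applies. □

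## B SHARP-INSTANCE CONSTRUCTIONS AND PROOFS

### B.1 Common ingredients

**Tabular instances.** We specify $d$ *pure models*, each assigning a mean in $[0,1]$ to finitely many context–action pairs. The feature of a pair is its vector of $d$ means. Following Anonymous (2026, Appendix B.1), we add pairs that are never logged or deployed, whose features are the coordinate vectors and the all-ones vector. Then
$$\Theta=\{\theta\ge0:|\theta|_1\le1\},$$
and the pure models are the coordinate vectors. Write $s(\theta):=\sum_a\theta_a$ for every $\theta\in\mathbb R^d$.

**Binary batch.** Suppose each pure model $a$ has a sign $b_a\in\{\pm1\}$. One unit chooses between two actions $\pm1$ of unit capacity. Under model $a$, action $b_a$ has mean one and the other has mean zero. Then $\dim L=1$, and the value difference is $U(\theta)=\sum_a\theta_ab_a$. We use two facts.

- No marginal has regret at most $1/3$ at two pure models of opposite sign.
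- If $|U-u|\le1/4$ on a set for some number $u$, then the action $\operatorname{sign}(u)$ has regret at most $1/4$ on that set. Either action works when $u=0$.

**Paired source.** Put $\kappa:=10t$, and suppose each pure model has a codeword $\sigma_a\in\{\pm1\}^\ell$. The logger is uniform on $2\ell$ pairs $(i,\pm)$, whose rewards are Bernoulli with means $(1\pm\kappa\sigma_{a,i})/2$. Its rank is at most $\ell+1$. Writing $|\cdot|_{\rm rms}$ for the root mean square on $\mathbb R^\ell$,
$$\|f\|_\lambda^2=\frac14s(f)^2+\frac{\kappa^2}4\Big|\sum_af_a\sigma_a\Big|_{\rm rms}^2 .\tag{8}$$

### B.2 Proof of Theorem 7

*Construction.* Set
$$m:=\lfloor\min\{p,r\}/2\rfloor,\qquad k:=\lceil\xi^{-1/4}\rceil,\qquad\gamma:=\frac1{2k^2},\qquad M:=\lfloor e^{G/24}\rfloor .$$
Then $k\ge32$, $2m\le G$, and $\gamma\ge\sqrt\xi/4\ge256\xi$.

The batch has $m$ units and $2k$ actions, each of capacity $m$. Identify action $j\in\{0,\dots,2k-1\}$ with the point $(\cos(\pi j/k),\sin(\pi j/k))$. An assignment is then a unit vector in $(\mathbb R^2)^m$ for the inner product $\langle u,x\rangle:=m^{-1}\sum_iu_i^\top x_i$, whose norm we denote by $|\cdot|$. A marginal is represented by the mean $x$ of these vectors.

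In $\{0,\dots,k-1\}^m$, at most $2^mk^{m/4}$ words are at Hamming distance less than $m/4$ from a given word. Greedy selection gives a code with distance at least $m/4$ and size at least
$$2^{-m}k^{3m/4}\ge k^{m/2}\ge\xi^{-m/8}\ge e^{G/24}.$$
The last step uses $m\ge\min\{p,r\}/3$. Let $a_1,\dots,a_M$ be the assignments given by $M$ of these words, and let $\mathcal V:=\{\pm a_1,\dots,\pm a_M\}$. Negation adds $k$ to every action, so distinct elements of $\mathcal V$ differ on at least $m/4$ units. Since $1-\cos(\pi/k)\ge2/k^2$,
$$\langle a,a'\rangle\le1-\gamma\qquad(a\ne a'\text{ in }\mathcal V).\tag{9}$$

There is one pure model for each $a\in\mathcal V$. It gives unit $i$ the mean $(1+y^\top a^{(i)})/2$ under action $y$, where $a^{(i)}\in\mathbb R^2$ is the $i$th block of $a$. With $u:=\sum_a\theta_aa$, the value of $x$ is $(s(\theta)+\langle u,x\rangle)/2$. Hence $\dim L\le2m\le p$, and
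$$\Delta_\theta(x)\le\tfrac12\big(|u|-\langle u,x\rangle\big),\tag{10}$$
with equality at the pure models.

Use the paired source with $\ell:=r-1$. By Hoeffding's inequality and greedy selection, there are at least $e^{\ell/8}$ sign vectors with pairwise Hamming distance at least $\ell/4$. For large $G$, this number is at least $2M$. Fix $2M$ of them, denoted $\sigma_j^\pm$ for $j\le M$. Their pairwise distances in $|\cdot|_{\rm rms}$ are at least one. For $\zeta\in\{\pm1\}^M$, instance $\zeta$ gives the pure model $\pm\zeta_ja_j$ the codeword $\sigma_j^\pm$.

*Every instance is admissible.* Say that $\theta$ is *near* $a$ if $\theta_a\ge7/8$. In that case $|\sum_{a'}\theta_{a'}\sigma_{a'}-\sigma_a|_{\rm rms}\le1/4$. By (8), parameters near different pure models are at source distance at least $\kappa/4>2t$. A neighborhood of radius $t$ thus contains parameters near at most one $a$. Take that $a$, or an arbitrary one if there is none, and play $x:=\gamma a/32$. This is a mixture of the assignments $a$ and $-a$.

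If $\theta$ is near $a$, then $\langle u,a\rangle\ge3/4$ and $|u|\le1$. By (10),
$$\Delta_\theta(x)\le\tfrac12-\tfrac{3\gamma}{256}.$$
If $\theta$ is near no pure model, then (9) gives
$$|u|^2\le(1-\gamma)s(\theta)^2+\gamma\sum_{a'}\theta_{a'}^2\le1-\gamma/8.$$
So $|u|\le1-\gamma/16$, and (10) gives $\Delta_\theta(x)\le\frac12-\frac{\gamma}{64}$. Combining the two cases,
$$\omega_\lambda(t)\le\tfrac12-\tfrac{3\gamma}{256}\le\tfrac12-3\xi=\epsilon-\xi .$$

*Some instance is hard.* Let $n:=\lfloor\log M/(2\kappa^2)\rfloor$. Let $\mathbb P_0$ be the law of $n$ records whose rewards are fair coins, and let $L_j^\pm$ be the likelihood ratio of codeword $\sigma_j^\pm$ against $\mathbb P_0$. These ratios do not depend on $\zeta$, and
$$\mathbb E_0L_j^\pm=1,\qquad\mathbb E_0(L_j^\pm)^2=(1+\kappa^2)^n\le\sqrt M .$$

Success at a pure model $a$ requires $\langle a,x\rangle>0$. Let $\mathcal Y\subseteq\{\pm1\}^M$ be the set of patterns $(\operatorname{sign}\langle a_j,x\rangle)_j$ of points $x\in\mathbb R^{2m}$ with no vanishing inner product. An arrangement of $M$ hyperplanes through the origin of $\mathbb R^{2m}$ has at most $2\sum_{i<2m}\binom{M-1}{i}$ regions (Cover, 1965). Thus $|\mathcal Y|\le M^{2m}\le M^G$. A small perturbation of any output has a pattern in $\mathcal Y$ and preserves all strict inequalities.

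On instance $\zeta$, the success probability of any learner, averaged over the $2M$ pure models, is therefore at most
$$\frac1{2M}\mathbb E_0\max_{y\in\mathcal Y}\sum_j\left[L_j^+\frac{1+\zeta_jy_j}2+L_j^-\frac{1-\zeta_jy_j}2\right]=\frac12+\frac1{4M}\mathbb E_0\max_{y\in\mathcal Y}\sum_j\zeta_jy_j(L_j^+-L_j^-).\tag{11}$$
This bound allows the learner to know $\zeta$.

For uniform $\zeta$ and fixed $g\in\mathbb R^M$, the finite-class maximal inequality (Boucheron et al., 2013) states that
$$\mathbb E_\zeta\max_{y\in\mathcal Y}\sum_j\zeta_jy_jg_j\le\|g\|_2\sqrt{2\log|\mathcal Y|}.$$
Likelihood ratios are nonnegative, so $\mathbb E_0\sum_j(L_j^+-L_j^-)^2\le2M^{3/2}$. By Jensen's inequality, the average of (11) over $\zeta$ is at most
$$\tfrac12+\tfrac12M^{-1/4}\sqrt{G\log M}.$$
This is at most $3/4$ once $G$ exceeds a universal constant.

For some $\zeta$, every learner thus fails with probability at least $1/4>\delta$ at some pure model. The same holds for fewer records, since records can be discarded. Hence $N^*\ge\log M/(200t^2)\ge cG/t^2$. □

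### B.3 Proof of Theorem 8

*Construction.* Put $\ell:=r-1$, $k:=\lfloor\ell/128\rfloor\ge1$, and $\rho:=(40t)^2\le0.16$. Take a finite field $\mathbb F$ of characteristic two with distinct elements $\alpha_1,\dots,\alpha_\ell,\beta_1,\dots,\beta_\ell$. Fix a map $\chi:\mathbb F\to\{\pm1\}$ that takes both values equally often. All polynomials below are over $\mathbb F$ and have degree less than $2k$. Any $2k$ evaluations of a uniformly random such polynomial at distinct points are independent and uniform.

There is a pure model $(g,b)$ for every polynomial $g$ and sign $b$, and the deployment batch is the binary batch. Source context $0$ has one action, with mean one under every pure model. Source context $i\in\{1,\dots,\ell\}$ has action set $\mathbb F$, with means
$$\mu_{(g,b)}(i,y):=\begin{cases}\big(1+b\,\chi(g(\beta_i))\big)/2,&y=g(\alpha_i),\\(1+b)/2,&y\ne g(\alpha_i).\end{cases}$$
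These means are zero or one, so rewards under pure models are noiseless.

For a polynomial $f$, the logger $\lambda_f$ draws context $0$ with probability $1-\rho$. Otherwise it draws a uniform $i\in\{1,\dots,\ell\}$ and plays $f(\alpha_i)$. It has $r$ support points, so its rank is at most $r$. Let
$$B_f:=\{i:\chi(f(\beta_i))=1\},$$
and call $f$ *regular* if $|B_f|\ge\ell/4$. By pairwise independence and Chebyshev's inequality, a uniform $f$ fails to be regular with probability at most $4/\ell\le1/32$.

*Regular loggers are admissible.* Define the linear functional
$$T_f(\theta):=\frac2{|B_f|}\sum_{i\in B_f}\mu_\theta(i,f(\alpha_i))-s(\theta).$$
At the pure model $(g,b)$ and for $i\in B_f$, we have $2\mu(i,f(\alpha_i))-1=b$ unless $g\ne f$ and $g(\alpha_i)=f(\alpha_i)$. There are fewer than $2k$ such indices. Thus $|T_f-U|\le4k/|B_f|\le1/8$ at every pure model, and by linearity throughout $\Theta$.

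The pairs indexed by $B_f$ have total logging probability at least $\rho/4$. If $\|v\|_{\lambda_f}\le t$, the Cauchy–Schwarz inequality gives
$$|T_f(v)|\le\frac{4t}{\sqrt\rho}+\frac t{\sqrt{1-\rho}}\le\frac1{10}+\frac1{50}<\frac18 .$$
Therefore $|U-T_f(\theta)|\le1/4$ on $\mathcal N_{\lambda_f}(\theta,t)$. It follows that $\omega_{\lambda_f}(t)\le1/4\le1/3-\xi$.

*Few records reveal nothing.* Draw $f$ and $b$ uniformly and independently, and use the logger $\lambda_f$ with the pure model $(f,b)$. The context sequence is independent of $(f,b)$. If $n\le k/(4\rho)$, Markov's inequality shows that it has at most $k$ nonzero entries with probability at least $3/4$.

Fix such a sequence. The data are then a function of
$$\big(f(\alpha_i),\ b\,\chi(f(\beta_i))\big)$$
over at most $k$ indices $i$. The evaluations involved are independent and uniform, so the law of the data does not depend on $b$. Every learner has conditional failure probability at least $1/2$, and hence overall failure probability at least $3/8$.

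Polynomials that are not regular contribute at most $1/32$ to this probability. Some regular $f$ and some $b$ therefore give failure probability at least $11/32>1/3$. Finally, $k/(4\rho)\ge cr/t^2$. □

### B.4 Proof of Theorem 9

*Upper bounds.* Theorem 6(a) bounds $N_{\rm unknown}$, and $N_{\rm known}\le N_{\rm unknown}$. Theorem 5 supplies the other bounds on $N_{\rm known}$.

*Lower bounds.* Take two pure models $b=\pm1$, the binary batch, and the paired source with $\ell=1$ and $\sigma_b=b$. The rank is two. By (8), $U$ is within $2t/\kappa=1/5$ of its central value on every neighborhood of radius $t$. The logger is therefore admissible at $\epsilon=1/3$.

The one-record KL divergence between the two pure models is
$$\kappa\log\frac{1+\kappa}{1-\kappa}\le3\kappa^2=300t^2 .$$
Every test between two laws with divergence $D$ has maximum error at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2). No marginal is good at both models, so
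$$N_{\rm unknown}\ge N_{\rm known}\ge\frac{\log(1/(4\delta))}{300t^2}\ge\frac{\log(1/\delta)}{600t^2}.$$
Theorem 7 adds $N_{\rm known}\ge cG/t^2$, and Theorem 8 adds $N_{\rm unknown}\ge cr/t^2$. When $G$ or $r$ is below the constant required there, the displayed bound already implies the corresponding inequality. Taking maxima proves both rates.

*Reward-free records.* Sufficiency follows from Theorem 6(a) when $G=r$ and from Theorem 6(b) otherwise. A learner that knows $\lambda$ can generate its own reward-free records, so success on every instance requires $n\ge N_{\rm known}$. A learner with $n+n_0$ full records can erase $n_0$ rewards, so it also requires $n+n_0\ge N_{\rm unknown}$. □
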